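# Linear Loops in Disguise: Linearizability of Single-Path Polynomial Loops Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop with non-linear assignments may become linear once finitely many auxiliary variables are added. We show how to recognize such loops in any dimension, with no bound given on the number or degree of the auxiliary variables. There are two main results, both for rational coefficients and a symbolic initial state. First, let $f$ be a polynomial map and $g$ a polynomial, or let $f$ be a dominant rational map and $g$ a rational function. It is decidable whether $g,\ g\circ f,\ g\circ f^2,\dots$ satisfies a linear recurrence with constant coefficients. In particular, it is decidable whether the iterates of a polynomial map have bounded degree. Second, for a loop that chooses non-deterministically among finitely many dominant polynomial maps, it is decidable whether one set of auxiliary polynomial variables makes every branch linear.

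## 1 Introduction

Zhu and Kincaid [1] analyze a loop through its best linear model, whose coordinates are linear functions of the program variables. Cyphert and Kincaid [2] allow polynomial coordinates, up to a degree fixed in advance. When such an analysis loses track of a variable, it cannot tell whether the degree was too low or whether no linear model contains that variable. This paper gives an algorithm that distinguishes the two cases for the body of a polynomial loop

$$\textbf{while } G(\mathbf x) \textbf{ do } \mathbf x := f(\mathbf x). \tag{$\dagger$}$$

**Example 1.** Write $\Delta=xz+y^2$, and consider the loop

$$\textbf{while } x\ge 0 \textbf{ do } (x,y,z):=(x-2y\Delta-z\Delta^2,\ y+z\Delta,\ z).$$

Its body is Nagata's automorphism. A model with linear coordinates retains only $z$, and no polynomial change of variables makes the body triangular [3]. But with the auxiliary variables $a=y\Delta$, $b=z\Delta^2$ and $c=z\Delta$, the body becomes

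$$(x,y,z,a,b,c):=(x-2a-b,\ y+c,\ z,\ a+b,\ b,\ c).$$

After $k$ steps the first coordinate is $x-2ka-k^2b$. The loop therefore terminates whenever $z>0$ and $\Delta\ne0$. ∎

If such a model exists, it can be found by composing $f$ with itself until a linear dependence appears. The difficulty is knowing when to give up. In dimension two there is an explicit bound [4]. To our knowledge, no decision procedure was known in general dimension.

Our approach is to compute the possible eigenvalues of the model, and a bound on their multiplicities, before knowing whether the model exists. We solve the loop's equations in two fields of generalized power series. The leading terms of the solutions reveal the extreme eigenvalues in one field and the multiplicities in the other. Both fields have decidable first-order theories, so this information can be computed.

Section 2 introduces linear models and the two fields. Section 3 describes the orbit of an expression by a finite formula and removes roots of unity. Section 4 bounds the eigenvalues and multiplicities. Section 5 assembles the decision procedure for single-path loops (Theorem 1) and applies it to termination. Section 6 treats multi-path loops with dominant polynomial branches (Theorem 2). Three auxiliary lemmas are proved in the appendix. We make no claim about complexity.

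## 2 Preliminaries

Throughout, $\mathbf x=(x_1,\dots,x_n)$. A rational map is **dominant** if its Jacobian determinant is not identically zero.

### 2.1 Loops and linear models

A **single-path loop** is either a polynomial map $f\in\mathbb Q[\mathbf x]^n$ or a dominant rational map $f\in\mathbb Q(\mathbf x)^n$. Its **observables** are the elements of $\mathbb Q[\mathbf x]$ in the first case and of $\mathbb Q(\mathbf x)$ in the second. We write $\sigma g=g\circ f$ and $g_j=\sigma^jg$.

A **linear model** is a pair $\langle M,s\rangle$, where $M$ is a rational matrix and $s$ is a vector of observables with $s\circ f=Ms$. This equation is an identity, so the guard plays no part in it. An observable $g$ is **linearizable** if it is an entry of $s$ in some linear model. The loop is linearizable if $x_1,\dots,x_n$ are.

Each of the following is equivalent to linearizability of $g$:

- The $g_j$ span a finite-dimensional space over $\mathbb Q$.
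- Some non-zero $\chi\in\mathbb Q[z]$ satisfies $\chi(\sigma)g=0$.
- In the polynomial case, the degrees of the $g_j$ are bounded.

The monic $\chi$ of least degree is the **minimal polynomial** of $g$, and its roots are the **eigenvalues** of $g$. Linearizability is unaffected by extending the scalars to $\mathbb C$, by replacing $g$ with $\sigma^Ng$, or by replacing $\sigma$ with $\sigma^N$, for $N\ge1$.

For rational loops, no stopping rule can depend only on the dimension and the degrees.

**Proposition 1.** *Let $c\in\mathbb Q$ and $f(x,y)=(x+1,\ y(x+c)/x)$. The observable $y$ is linearizable exactly when $c$ is a non-negative integer. Its minimal polynomial is then $(z-1)^{c+1}$.*

*Proof.* We have $\sigma^ky=y\prod_{0\le j<k}\frac{x+c+j}{x+j}$. If $c$ is a non-negative integer, this equals $y\prod_{0\le j<c}\frac{x+k+j}{x+j}$, a polynomial of degree $c$ in $k$. Otherwise $\sigma^ky$ has a pole at $x=1-k$ for each $k\geq1$, and none of its predecessors does. ∎

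### 2.2 Two decidable fields of series

For a field $\Bbbk$ of characteristic zero, let $\Bbbk((\varepsilon^{\mathbb Q}))$ be the field of series $y=\sum_{\gamma\in\mathbb Q} a_\gamma\varepsilon^\gamma$ with well-ordered support. For $y\ne0$, the **valuation** $v(y)$ is the least exponent that occurs, and $\mathrm{lc}(y)$ is its coefficient. When $v(y)\ge0$, the **residue** $\mathrm{res}(y)$ is $a_0$.

We use two structures of this kind. Each has sorts for the series, for $\Bbbk$ and for the ordered group $\mathbb Q$. Each carries $v$, $\mathrm{res}$ and an automorphism $\sigma$.

- In $\mathbb K_1$, the pair $(\Bbbk,\sigma)$ is an existentially closed difference field (a model of ACFA) in which $\sigma$ fixes $\overline{\mathbb Q}$ pointwise. On series, $\sigma$ acts coefficientwise. Let $C$ be the fixed field of $\sigma$ in $\Bbbk$.
- In $\mathbb K_2$, the pair $(\Bbbk,\partial)$ is a differentially closed field. On series, $\partial$ acts coefficientwise and $\sigma=\exp(\varepsilon\partial)$. The element $\varepsilon$ is named, and $D=(\sigma-1)/\varepsilon$. Let $C$ be the kernel of $\partial$ in $\Bbbk$.

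Any field containing $\overline{\mathbb Q}$, with an automorphism fixing $\overline{\mathbb Q}$, embeds in a $\Bbbk$ of the first kind. Any field of characteristic zero embeds in the constants of a $\Bbbk$ of the second kind.

**Fact 1** ([5] for $\mathbb K_2$; [6, 7] for $\mathbb K_1$). *The first-order theory of $\mathbb K_i$ is independent of the choice of $\Bbbk$ and is decidable. Every subset of $\Bbbk$ definable in $\mathbb K_i$ without parameters is definable without parameters in $(\Bbbk,\sigma)$, respectively $(\Bbbk,\partial)$.*

This is a special case of the Ax–Kochen–Ershov and quantifier elimination theorems in those papers. They give recursive axioms that determine the theory once the theories of the residue field and the value group are fixed. Here those two theories are complete and recursively axiomatized [8, 9].

**Lemma 1.** *Given a parameter-free formula defining a set $E\subseteq C$ in $\mathbb K_1$ or $\mathbb K_2$, one can decide whether $E$ is finite. If it is, one can compute a non-zero $h\in\mathbb Q[z]$ that vanishes on $E$.*

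## 3 Finite descriptions of orbits

Fix a single-path loop $f$ and an observable $g$. If $f$ is dominant, then $\sigma$ is injective. Otherwise, the kernels of the powers $\sigma^j$ form an ascending chain of prime ideals of $\mathbb Q[\mathbf x]$. The chain is constant from its first repetition, and hence from $j=n$. So $\sigma$ is injective on $\sigma^n\mathbb Q[\mathbf x]$, and we replace $g$ by $\sigma^ng$.

In both cases $\sigma$ now induces an endomorphism of the field

$$K=\mathbb Q(g_0,g_1,\dots)\subseteq\mathbb Q(\mathbf x).$$

We assume $g\neq0$.

### 3.1 A formula for the orbit

As a subfield of $\mathbb Q(\mathbf x)$, the field $K$ is finitely generated. By enumeration we can therefore find $r$ and polynomials $P,Q$ over $\mathbb Q$ with

$$Q(g_0,\dots,g_r)\neq0,\qquad Q(g_0,\dots,g_r)\,g_{r+1}=P(g_0,\dots,g_r).$$

Then $K=\mathbb Q(g_0,\dots,g_r)$. By elimination, compute generators $H_1,\dots,H_\ell$ for the ideal of polynomial relations among $g_0,\dots,g_r$. Writing $\mathbf y=(y,\sigma y,\dots,\sigma^ry)$, define

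$$\mathsf{Sol}(y)\ \triangleq\ \bigwedge_i H_i(\mathbf y)=0\ \land\ Q(\mathbf y)\ne0\ \land\ Q(\mathbf y)\,\sigma^{r+1}y=P(\mathbf y).$$

This formula implies every linear recurrence that $g$ satisfies, whatever its order.

**Lemma 2.** *Let $\mathcal A$ be an integral domain containing $\mathbb Q$, with an injective endomorphism $\sigma$.*

1. *If $y\in\mathcal A$ satisfies $\mathsf{Sol}$, and $\chi\in\mathbb Q[z]$ satisfies $\chi(\sigma)g=0$, then $\chi(\sigma)y=0$.*
2. *If $\Phi:\mathbb Q[g_0,g_1,\dots]\to\mathcal A$ is an injective homomorphism commuting with $\sigma$, then $\Phi(g)$ satisfies $\mathsf{Sol}$.*

*Proof.* Part 2 is immediate. For part 1, the assignment $g_i\mapsto\sigma^iy$ for $i\le r$ defines a homomorphism $\varphi$ from $\mathbb Q[g_0,\dots,g_r]$ to the fraction field of $\mathcal A$. Extend $\varphi$ to the localization $O\subseteq K$ at its kernel.

We show by induction that $g_i\in O$ and $\varphi(g_i)=\sigma^iy$ for all $i$. Suppose this holds for $i\le j+r$. Then $\varphi$ sends $Q(g_j,\dots,g_{j+r})$ to $\sigma^j(Q(\mathbf y))\ne0$, so that element is a unit of $O$. Hence

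$$g_{j+r+1}=P(g_j,\dots,g_{j+r})/Q(g_j,\dots,g_{j+r})$$

lies in $O$ and is sent to $\sigma^{j+r+1}y$. Now apply $\varphi$ to the equation $\chi(\sigma)g=0$. ∎

### 3.2 Removing roots of unity

For a prime $p$, let $U_p$ be the set of algebraic numbers $\mu$ with $|\mu-1|<1$ for every extension of the $p$-adic absolute value. This is a multiplicative group, and its roots of unity have $p$-power order. Membership can be read off the minimal polynomial of $\mu-1$. For distinct primes $p$ and $q$, the group $U_p\cap U_q$ is torsion-free.

**Lemma 3.** *Let $O$ be a Noetherian subring of $\mathbb Q(\mathbf x)$, and let $\mathfrak m$ be a proper ideal containing $p$. Let $\tau$ be an endomorphism of $O$ with $\tau a\equiv a\pmod{\mathfrak m^2}$ for all $a\in O$. If an element of $O$ is linearizable for $\tau$, then its eigenvalues lie in $U_p$.*

If $g$ is linearizable, its minimal polynomial has non-zero constant term, because $\sigma$ is injective. Then $g\in\sigma(K)$, so $\sigma$ is an automorphism of $K$. This necessary condition says that $g_0\in\mathbb Q(g_1,\dots,g_{r+1})$, which can be tested with Gröbner bases.

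**Lemma 4.** *Suppose $\sigma$ is an automorphism of $K$. One can compute $N\ge1$ and distinct primes $p,q$ such that, if $g$ is linearizable, its eigenvalues for $\sigma^N$ lie in $U_p\cap U_q$.*

### 3.3 Jordan decomposition

Let $\Lambda$ be a finite-dimensional space of observables that $\sigma$ maps bijectively to itself. Let $A$ be the multiplicative group generated by the eigenvalues of $\sigma$ on $\Lambda$. Extend $\sigma$ linearly to the algebra $R=\overline{\mathbb Q}[\Lambda]\subseteq\overline{\mathbb Q}(\mathbf x)$.

The generalized eigenspaces give a grading

$$R=\bigoplus_{\mu\in A}R_\mu,\qquad R_\mu R_\nu\subseteq R_{\mu\nu}.$$

The map equal to $\mu^{-1}\sigma$ on each $R_\mu$ is a locally unipotent ring automorphism. Its logarithm $\delta$ is a locally nilpotent derivation preserving each $R_\mu$, and

$$\sigma=\mu\exp(\delta)\quad\text{on }R_\mu. \tag{1}$$

When $g$ is linearizable, we take $\Lambda$ to be the span of the $g_j$. Then $g=\sum_\mu g^{(\mu)}$, where $\mu$ ranges over the eigenvalues of $g$ and $g^{(\mu)}\in R_\mu$. If $\mu$ has multiplicity $d_\mu+1$ in the minimal polynomial, then

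$$\delta^{d_\mu}g^{(\mu)}\ne0,\qquad \delta^{d_\mu+1}g^{(\mu)}=0. \tag{2}$$

## 4 Asymptotic analysis of non-linear loops

In this section, $\sigma$ has been replaced by the power supplied by Lemma 4, and $\mathsf{Sol}$ has been constructed for the new $\sigma$. Put $U=U_p\cap U_q$. If $g$ is linearizable, then $A\subseteq U$, so $A$ is free abelian of finite rank.

We define two sets by formulas that can be written down without knowing whether $g$ is linearizable. The Jordan decomposition is used only to prove their properties.

### 4.1 Eigenvalues

In $\mathbb K_1$, define

$$E_1=\{\lambda\in C:\ \exists y\ne0.\ \mathsf{Sol}(y)\land\mathrm{res}(\sigma y/y)=\lambda\}.$$

For linearizable $g$, regard the eigenvalues as points of the real vector space $A\otimes\mathbb R$. Call an eigenvalue **extreme** if it is a vertex of their convex hull.

**Lemma 5.** *If $g$ is linearizable, then $E_1$ is finite, and every $h\in\mathbb Q[z]$ that vanishes on $E_1$ vanishes at every extreme eigenvalue.*

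*Proof.* Let $\chi$ be the minimal polynomial of $g$. Suppose $y$ witnesses $\lambda\in E_1$, and put $u=\mathrm{lc}(y)$. Then $\sigma u=\lambda u$ and $\sigma\lambda=\lambda$, so the coefficient of $\varepsilon^{v(y)}$ in $\chi(\sigma)y$ is $\chi(\lambda)u$. Lemma 2 gives $\chi(\lambda)=0$. Thus $E_1$ is finite.

Now let $\lambda$ be extreme. There is a homomorphism $w:A\to\mathbb Z$ with $w(\lambda)<w(\mu)$ for every other eigenvalue $\mu$. After scaling $w$, we may assume $w(\mu)-w(\lambda)>\deg\chi$ for all such $\mu$.

By Fact 1, the truth of "$h$ vanishes on $E_1$" does not depend on $\Bbbk$. Choose $(\Bbbk,\sigma)$ to contain $(R,\sigma)$. Define an additive map $\Phi:R\to\mathbb K_1$ by

$$\Phi(a)=\varepsilon^{w(\mu)}\sum_{j\ge0}\frac{\delta^ja}{j!}\,\varepsilon^{-j}\qquad(a\in R_\mu).$$

The sum is finite. The map is a ring homomorphism because $w$ is a homomorphism and $\delta$ is a derivation. It commutes with $\sigma$. It is injective, since substituting $\varepsilon=1$ gives the automorphism $\exp(\delta)$. By Lemma 2, $y=\Phi(g)$ satisfies $\mathsf{Sol}$.

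By the choice of $w$, the leading coefficient of $y$ is $u=\delta^{d_\lambda}g^{(\lambda)}/d_\lambda!$. Equations (1) and (2) give $\sigma u=\lambda u$. Hence $\lambda\in E_1$. ∎

The extreme eigenvalues confine all the others.

**Lemma 6.** *From a non-zero $h\in\mathbb Q[z]$ vanishing on $E_1$, one can compute a number field $L$ and a finite set $S\subseteq L\cap U$ such that, if $g$ is linearizable, all its eigenvalues lie in $S$.*

*Proof.* Let $L$ be the splitting field of $h$. Let $H$ be an integer bounding the absolute logarithmic Weil heights of the roots of $h$. The minimal polynomials of the elements of $L$ of height at most $H$ have computably bounded degrees and coefficients (Northcott's theorem). So we can list a finite $S\subseteq L\cap U$ that contains every element of $L\cap U$ of height at most $H$.

Suppose $g$ is linearizable, and let $\mu$ be an eigenvalue. It is a rational convex combination of the extreme eigenvalues $\lambda_i$. Since $A$ is torsion-free, there are integers $a_i\geq0$ with

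$$\mu^a=\prod_i\lambda_i^{a_i},\qquad a=\sum_i a_i>0.$$

The $\lambda_i$ are roots of $h$ by Lemma 5. Hence $\mu$ has height at most $H$, and $\mu^a\in L$.

Any conjugate $\mu'$ of $\mu$ over $L$ is again an eigenvalue, and $(\mu'/\mu)^a=1$. Since $U$ is torsion-free, $\mu'=\mu$. Thus $\mu\in L$, and so $\mu\in S$. ∎

### 4.2 Multiplicities

A Jordan block contributes a polynomial in the number of iterations. To read its degree, we use $\mathbb K_2$, where one iteration advances time by the infinitesimal $\varepsilon$. Two properties of $\mathbb K_2$ follow from $\sigma=\exp(\varepsilon\partial)$:

- For $y\neq0$, we have $v(D^jy)\ge v(y)$, and the coefficient of $\varepsilon^{v(y)}$ in $D^jy$ is $\partial^j\mathrm{lc}(y)$.
- For $c\in C$ with $c\ne1$, the operator $\sigma-c$ is injective, because it multiplies leading coefficients by $1-c$.

The second property means that $\mathbb K_2$ cannot represent exponentials, so we adjoin them formally. Let $B\subseteq U$ be the group generated by $S$. For an embedding of $L$ in $C$, equip the group algebra $\mathbb K_2[B]$ with the automorphism

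$$\sigma(a[\mu])=\mu\,\sigma(a)[\mu].$$

This algebra is a domain, since $B$ is torsion-free. By comparing the coefficients of the finitely many group elements that occur, we can write

$$\mathsf{Sol}\Big(\sum_{\mu\in S}y_\mu[\mu]\Big) \tag{3}$$

as a computable formula over $\mathbb K_2$ in the variables $y_\mu$, with coefficients in $L$.

Let $E_2$ be the set of $c\in C$ for which there are an embedding of $L$, a solution of (3) and an element $\mu\in S$ such that

$$y_\mu\ne0,\qquad v(Dy_\mu)=v(y_\mu),\qquad c=\mathrm{res}\frac{y_\mu\,D^2y_\mu}{(Dy_\mu)^2}.$$

An embedding of $L$ is specified by a root of a fixed rational polynomial, so $E_2$ is definable without parameters.

**Lemma 7.** *If $g$ is linearizable, then $E_2$ is finite. It contains $1-1/d_\mu$ for every eigenvalue $\mu$ with $d_\mu\ge1$.*

*Proof.* Let $\chi$ be the minimal polynomial of $g$. Let $\theta\in\Bbbk$ satisfy $\partial\theta=1$. It is transcendental over $C$.

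Suppose $y_\mu$ witnesses $c\in E_2$. Apply Lemma 2 in $\mathbb K_2[B]$ and take the coefficient of $[\mu]$. This gives $\chi(\mu\sigma)y_\mu=0$. Factor this operator over $C$ and cancel the injective factors. It follows that $D^{\deg\chi}y_\mu=0$.

Hence $u=\mathrm{lc}(y_\mu)$ satisfies $\partial^{\deg\chi}u=0$, so $u$ is a polynomial in $\theta$ over $C$ of some degree $j<\deg\chi$. The condition on valuations says that $\partial u\neq0$, so $j\ge1$. The condition on the residue says that

$$c\,(\partial u)^2=u\,\partial^2u.$$

Comparing coefficients of $\theta^{2j-2}$ gives $c=1-1/j$. Thus $E_2$ is finite.

For the second claim, Fact 1 lets us choose $\Bbbk$ with $R\subseteq C$. Put $t=\theta/\varepsilon$, so that $\sigma t=t+1$. We have $A\subseteq B$ by Lemma 6. Define an additive map $\Phi:R\to\mathbb K_2[B]$ by

$$\Phi(a)=\Big(\sum_{j\ge0}\frac{\delta^ja}{j!}\,t^j\Big)[\mu]\qquad(a\in R_\mu).$$

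This is a ring homomorphism, and it is injective because $t$ is transcendental over $C$.

The automorphism of $\mathbb K_2[B]$ fixes the coefficients $\delta^ja$, replaces $t$ by $t+1$, and multiplies $[\mu]$ by $\mu$. It therefore sends $\Phi(a)$ to $\Phi(\mu\exp(\delta)a)$. By (1), $\Phi$ commutes with $\sigma$, so $\Phi(g)$ is a solution of (3).

The component of $\Phi(g)$ at an eigenvalue $\mu$ has leading coefficient $b\,\theta^{d_\mu}$, with $b\in C$ non-zero. For $d_\mu\ge1$, this component witnesses $1-1/d_\mu\in E_2$. ∎

## 5 A decision procedure for single-path loops

The two bounds reduce linearizability to a single identity.

**Algorithm 1.** *Input:* a single-path loop $f$ and an observable $g$.

1. If $f$ is not dominant, replace $g$ by $\sigma^ng$. Accept if $g=0$. Reject if $\sigma$ is not an automorphism of $K$.
2. Compute $N,p,q$ by Lemma 4. Replace $\sigma$ by $\sigma^N$, and construct $\mathsf{Sol}$.
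3. Reject if $E_1$ is infinite. Otherwise compute $L$ and $S$ by Lemmas 1 and 6.
4. Reject if $E_2$ is infinite. Otherwise compute a non-zero $h\in\mathbb Q[z]$ vanishing on $E_2$. Let $d$ be the largest positive integer with $h(1-1/d)=0$, or $0$ if there is none.
5. Accept if $\prod_{\mu\in S}(\sigma-\mu)^{d+1}g=0$ in $L(\mathbf x)$. Otherwise reject.

**Theorem 1.** *Let $f$ be a polynomial map and $g$ a polynomial, or let $f$ be a dominant rational map and $g$ a rational function, all over $\mathbb Q$. It is decidable whether $g$ is linearizable. If it is, a linear model containing $g$ can be computed. In particular, it is decidable whether the iterates of a polynomial map over $\mathbb Q$ have bounded degree.*

*Proof.* Every step of Algorithm 1 terminates, by Lemmas 1, 4 and 6. If the algorithm accepts, it has verified a non-trivial linear recurrence, so $g$ is linearizable.

Conversely, suppose $g$ is linearizable. Step 1 does not reject, by Section 3.2. Steps 3 and 4 do not reject, by Lemmas 5 and 7. Every eigenvalue lies in $S$ by Lemma 6, and has multiplicity at most $d+1$ by Lemma 7. So the minimal polynomial divides $\prod_{\mu\in S}(z-\mu)^{d+1}$, and step 5 accepts.

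To obtain a model, compute the iterates of the original observable up to their first linear dependence. For the last claim, run the algorithm on $x_1,\dots,x_n$. ∎

As a consequence, we can recognize a semantically defined class of loops to which dominant term analysis applies.

**Corollary 1.** *It is decidable whether a polynomial loop $(\dagger)$ over $\mathbb Q$ is linearizable with only real eigenvalues. For such a loop, termination on all real inputs is decidable whenever $G$ is a Boolean combination of polynomial inequalities over $\mathbb Q$.*

*Proof.* The first claim follows by computing the minimal polynomials of $x_1,\dots,x_n$.

The second is the argument of [10, 11]. For all large $k$, each polynomial in $G$ has a computable closed form $\sum_{\mu,j} \mu^kk^jp_{\mu,j}(\mathbf x)$ with real $\mu$. Treat even and odd $k$ separately, so that the bases become positive, and collect equal terms. The eventual sign is that of the fastest-growing term with non-zero coefficient. Hence the states whose orbits eventually remain in $G$ form a computable semi-algebraic set. The loop has an infinite run exactly when this set is non-empty. ∎

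## 6 Multi-path loops

A **multi-path loop** applies one of the polynomial maps $f_1,\dots,f_m$ at each step. It is **linearizable** if there are a vector $s$ of polynomials, including $x_1,\dots,x_n$, and matrices $M_i$ with $s\circ f_i=M_is$ for every $i$. Equivalently, the compositions of the $f_i$ have bounded degree.

It does not suffice to test each branch. The maps $(x,y)\mapsto(x+y^2,y)$ and $(x,y)\mapsto(x,y+x^2)$ are linearizable separately, but their alternating compositions have unbounded degree.

**Theorem 2.** *Given finitely many dominant polynomial maps over $\mathbb Q$, it is decidable whether the multi-path loop they define is linearizable.*

We first replace the branches by derivations. A linear operator is **locally finite** if every vector lies in a finite-dimensional stable subspace.

**Lemma 8.** *Given such a loop, one can either establish that it is not linearizable, or compute finitely many locally finite derivations of $\mathbb C[\mathbf x]$, with algebraic coefficients, that have the following property. The loop is linearizable exactly when $x_1,\dots,x_n$ lie in a finite-dimensional space stable under these derivations.*

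*Proof.* Use Theorem 1 to reject unless every branch is linearizable. Each branch then acts injectively and locally finitely on $\mathbb Q[\mathbf x]$, so it acts as an automorphism. Let $\Gamma$ be the group these automorphisms generate. The loop is linearizable exactly when the $x_i$ lie in a finite-dimensional $\Gamma$-stable space. This condition is unchanged on passing to a subgroup of finite index.

Choose two primes that divide no denominator in the generators or their inverses. For each of them, say $p$, put

$$O=\mathbb Z_{(p)}[\mathbf x],\qquad \mathfrak m=(p,\ x_1^p-x_1,\dots,x_n^p-x_n).$$

The ideal $\mathfrak m$ is the intersection of the kernels of all homomorphisms $O\to\mathbb F_p$. So $\Gamma$ preserves it and acts on the finite ring $O/\mathfrak m^2$. Let $\Gamma_0$ be the common kernel of the two actions. Compute generators of $\Gamma_0$ by Schreier's lemma, and reject unless each is linearizable.

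Apply Section 3.3 to each generator $\gamma$, with $R=\overline{\mathbb Q}[\mathbf x]$. By Lemma 3, its eigenvalue group $A$ is torsion-free. Multiplicative relations among algebraic numbers are computable [12], so we can compute a basis of $\mathrm{Hom}(A,\mathbb Z)$. For each basis element $w$, let $\delta_w$ be the derivation that acts on $R_\mu$ as multiplication by $w(\mu)$. Output $\delta$ and all the $\delta_w$.

The maps $w$ separate the elements of $A$. A finite-dimensional space is therefore stable under all the $\delta_w$ exactly when it is graded. By (1), it is stable under $\gamma$ exactly when it is graded and stable under $\delta$. ∎

The next lemma gives a condition whose failure can be detected in finite time.

**Lemma 9.** *Let $\mathfrak g$ be a complex Lie algebra generated by finitely many locally finite derivations of $\mathbb C[\mathbf x]$. The following are equivalent.*

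1. *The variables $x_1,\dots,x_n$ lie in a finite-dimensional $\mathfrak g$-stable space $\Lambda$.*
2. *$\mathfrak g$ has a solvable ideal of derived length at most $n+1$ and codimension at most $4n^2$.*
3. *$\mathfrak g$ is finite-dimensional.*

*Proof.* We begin with two observations.

First, let $X$ be a locally finite derivation and $Y$ any derivation. Every $(\mathrm{ad}\,X)^jY$ sends $x_i$ into the finite-dimensional space $\mathbb C[X]\,Y\,\mathbb C[X]\,x_i$. Hence $\mathrm{ad}\,X$ is locally finite. If $X,Y\in\mathfrak g$ are both locally finite, then the conjugates

$$\exp(tX)\,Y\exp(-tX)=\exp(t\,\mathrm{ad}\,X)Y$$

are locally finite elements of $\mathfrak g$, and their span contains $[X,Y]$. It follows that $\mathfrak g$ is spanned by locally finite derivations.

Second, suppose a Lie algebra has a finite basis $X_1,\dots,X_b$ acting locally finitely on a module. By the Poincaré–Birkhoff–Witt theorem, a vector $u$ generates the submodule $\mathbb C[X_1]\cdots\mathbb C[X_b]u$. So every finitely generated submodule is finite-dimensional.

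(3) ⇒ (1) follows directly from these observations.

(2) ⇒ (3). Let $I$ be any ideal of finite codimension. Since $\mathfrak g$ is finitely generated and $\mathfrak g/I$ is finitely presented, $I$ is finitely generated as an ideal. Thus $I/[I,I]$ is a finitely generated $\mathfrak g/I$-module. By the first observation, $\mathfrak g/I$ has a basis acting locally finitely on it. By the second, it is finite-dimensional. So $[I,I]$ also has finite codimension. Now descend the derived series of the ideal in (2).

(1) ⇒ (2). The automorphisms of $\mathbb C[\mathbf x]$ that preserve $\Lambda$ form a linear algebraic group acting faithfully on $\mathbb C^n$. Let $\mathcal G$ be its identity component, and let $\mathcal R$ be the solvable radical of $\mathcal G$. Then $\mathfrak g\subseteq\mathrm{Lie}\,\mathcal G$.

A torus acting faithfully on $\mathbb C^n$ has dimension at most $n$. The semisimple group $\mathcal G/\mathcal R$ therefore has rank at most $n$. By the classification of simple groups, its dimension is at most $4n^2$.

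The group $\mathcal U=[\mathcal R,\mathcal R]$ is unipotent. The stabilizer in $\mathcal U$ of any point has codimension at most $n$. It is joined to $\mathcal U$ by a subnormal series with at most $n$ one-dimensional quotients, so it contains the $n$th derived subgroup of $\mathcal U$. That subgroup fixes every point and is therefore trivial. Hence $\mathfrak g\cap\mathrm{Lie}\,\mathcal R$ is an ideal as in (2). ∎

*Proof of Theorem 2.* Let $\mathfrak g$ be generated by the derivations from Lemma 8. By Lemma 9, we must decide whether $\mathfrak g$ is finite-dimensional. Let $\mathfrak g_j$ be the span of the brackets of at most $j$ generators. Let $\beta_i$ be the multilinear Lie word in $2^i$ arguments that defines the $i$th derived algebra. Thus $\beta_0(X)=X$, and $\beta_{i+1}$ is the bracket of two copies of $\beta_i$ on disjoint arguments.

Let $T_j$ assert that there is a linear map $\pi:\mathfrak g_j\to\mathbb C^{4n^2}$ such that

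- $[\mathfrak g_1,\ \mathfrak g_{j-1}\cap\ker\pi]\subseteq\ker\pi$, and
- $\beta_{n+1}$ vanishes whenever all its arguments lie in $\ker\pi$.

This is a first-order sentence about $\mathbb C$ with algebraic coefficients, so it is decidable. For $j=2,3,\dots$, accept if $\mathfrak g_j=\mathfrak g_{j-1}$, and reject if $T_j$ fails.

If the procedure accepts, then $\mathfrak g=\mathfrak g_j$ is finite-dimensional. If $\mathfrak g$ is finite-dimensional, then condition (2) makes every $T_j$ true, so the procedure accepts.

It remains to show that the procedure cannot run forever. Suppose every $T_j$ holds. Choose a basis of $\mathfrak g$ with algebraic coefficients, compatible with the $\mathfrak g_j$, and treat the values of $\pi$ on this basis as unknowns. A witness for $T_{j+1}$ restricts to a witness for $T_j$. We thus have a countable, finitely satisfiable family of first-order conditions on the unknowns. Since $\mathbb C$ is $\aleph_1$-saturated, a single map $\pi:\mathfrak g\to\mathbb C^{4n^2}$ satisfies them all. Its kernel is an ideal as in condition (2). So $\mathfrak g$ is finite-dimensional, and the procedure accepts. ∎

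A loop that passes this test embeds in a linear program, whose polynomial invariants are computable [13]. Theorem 2 does not cover non-dominant branches, such as resets. Neither theorem addresses the orbit of one concrete initial state.

## 7 Related work

*Linear abstractions.* Zhu and Kincaid [1] compute best deterministic affine models under linear simulations. Cyphert and Kincaid [2] compute best solvable models under simulations of bounded degree. Both handle transition formulas, which we do not. Solvable polynomial maps are a syntactic class of linearizable loops [14], and Amrollahi et al. [15] search for polynomials with closed forms outside that class. Theorem 1 decides whether a given observable has a linear model of any degree.

*Termination of polynomial loops.* Frohn, Hark and Giesl [11] decide termination over the reals for triangular weakly non-linear loops. They show that transformability into this form is semi-decidable. Every transformable loop over $\mathbb Q$ is linearizable with real eigenvalues. The decidable class of Corollary 1 therefore contains theirs, and Example 1 shows that it is larger.

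*Degree growth.* Linearizable polynomial maps are the locally finite endomorphisms of Furter and Maubach [4], who bound the order of the recurrence in dimension two. Xie [16] approximates the exponential growth rate of degrees in any dimension. That rate does not distinguish bounded from polynomial growth.

*Sources of the methods.* The sets $E_1$ and $E_2$ play the roles that characteristic and indicial equations play for linear recurrences with polynomial coefficients [17]. Their computability rests on the model theory of [5, 6, 7]. Lemma 3 adapts the congruence argument of Bass and Lubotzky [18]. The use of Frobenius to find a periodic point in Lemma 4 follows Amerik [19].

*Groups of polynomial automorphisms.* Kraft and Zaidenberg [20] relate the algebraicity of a generated group to the dimension of its Lie algebra, as in the equivalence of (1) and (3) in Lemma 9. The implication from (2) to (3) is close to finiteness results for solvable groups and Lie algebras [21, 22]. An algorithmic criterion for finite-dimensionality of Lie algebras of planar polynomial vector fields appears in [23].

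## A Proofs

**Proof of Lemma 1.** By Fact 1, $E$ is definable in $\Bbbk$ without parameters. We claim that $E$ is infinite exactly when

$$\forall z\in C\ \exists a,b,c,d\in E.\quad c\ne d\ \land\ z(c-d)=a-b. \tag{4}$$

Since $C$ is infinite, (4) fails for finite $E$. Suppose $E$ is infinite.

In a differentially closed field, a definable subset of the constants is finite or cofinite [9]. So $E$ is cofinite in $C$, and (4) holds.

In ACFA, the field $C$ is pseudo-finite, and $E$ is definable with parameters in the pure field $C$ [8]. By [24], the subsets of a finite field $F$ defined by a fixed formula have either bounded size or size at least a fixed fraction of $|F|$. In the second case, for large $F$, such a set $X$ has $|X|^2>|F|$. Then $(a,c)\mapsto a-zc$ is not injective on $X^2$ for any $z$, which gives (4) for $X$. This first-order dichotomy transfers to $C$, proving the claim.

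Sentence (4) is decidable by Fact 1. If $E$ is finite, it consists of algebraic numbers, because in both theories the algebraic closure of the empty set is $\overline{\mathbb Q}$ [8, 9]. We then enumerate non-zero $h\in\mathbb Q[z]$ until the sentence "$h$ vanishes on $E$" is true. ∎

**Proof of Lemma 3.** The operator $T=\tau-1$ maps $\mathfrak m^j$ into $\mathfrak m^{j+1}$ for every $j\ge0$. Let $\mu$ be an eigenvalue of the given element. Let $V$ be the valuation ring of any prime of $\mathbb Q(\mu)$ above $p$.

The ring $O'=O\otimes_{\mathbb Z}V$ is a Noetherian subring of $\mathbb Q(\mu)(\mathbf x)$. The ideal $J=\mathfrak mO'$ is proper, since $O'/J=(O/\mathfrak m)\otimes_{\mathbb F_p}(V/pV)\ne0$.

Clearing scalar denominators in an eigenvector gives a non-zero $u\in O'$ with $Tu=(\mu-1)u$. If $|\mu-1|\ge1$, then $(\mu-1)^{-1}\in V$, so

$$u=(\mu-1)^{-j}T^ju\in J^j\quad\text{for all }j.$$

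This contradicts Krull's intersection theorem. ∎

The last proof uses the following result.

**Fact 2** ([25, 26]). *Let $Y$ be a geometrically irreducible variety over $\mathbb F_p$, let $Y_0\subseteq Y$ be dense and open, and let $\psi:Y_0\to Y$ be a dominant morphism. For every sufficiently large $j$, some $a\in Y_0(\overline{\mathbb F}_p)$ satisfies $\psi(a)=\mathrm{Frob}_p^j(a)$.*

**Proof of Lemma 4.** Compute a presentation of the ring $R_0=\mathbb Z[g_0,\dots,g_r]$, whose fraction field is $K$. Compute a non-zero $b\in R_0$ such that $\sigma(R_0)$ and $\sigma^{-1}(R_0)$ lie in $R_0[1/b]$.

Search for a finite field $F$, of characteristic $p$, a homomorphism $\alpha:R_0[1/b]\to F$ and an integer $j\ge0$ with

$$\alpha(\sigma g_i)=\alpha(g_i)^{p^j}\qquad(0\le i\le r).$$

Such data exist for all but finitely many $p$. Indeed, $R_0\subseteq\mathbb Q(\mathbf x)$, so the generic fibre of $\operatorname{Spec}R_0$ is geometrically integral. For almost all $p$, the fibre at $p$ is then geometrically integral, and $\sigma$ induces a birational self-map of it. Fact 2 applies on the open set $b\ne0$.

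Let $O$ be the localization of $R_0$ at $R_0\cap\ker\alpha$, with maximal ideal $\mathfrak m$. It contains $R_0[1/b]$. For $a\in R_0$ we have $\alpha(\sigma a)=\alpha(a)^{p^j}$, so $\sigma a$ is a unit of $O$ exactly when $a$ is. Hence $\sigma$ is a local endomorphism of $O$.

For $a\in R_0$ we also have $\sigma^{-1}a\in O$. By locality, it is a unit whenever $a$ is. So $\sigma^{-1}(O)\subseteq O$, and $\sigma$ is an automorphism of $O$.

The ring $O/\mathfrak m^2$ is finite, of computable size $\ell$, and $\sigma^{\ell!}$ acts trivially on it. Carry out the search for two distinct primes $p$ and $q$, and let $N$ be the product of the two exponents. Lemma 3, applied to $\sigma^N$ at each prime, gives the result. ∎
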